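\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OUT}{\mathrm{OUTER}}
\newcommand{\LOC}{\mathrm{LOCAL}}
\newcommand{\CYC}{\mathrm{CYCLE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ph}{\varphi}

\title{Lifted Tree-Reweighted Variational Inference without Automorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which partitions of a graphical model can be used to lift the tree-reweighted (TRW) bound with no loss when the edge appearance probabilities are optimized. Bui, Huynh and Sontag proved that orbit partitions can, and asked about equitable partitions. We show that a partition is lossless for all parameters tied according to it if and only if it is equitable and averaging over its cells preserves both the spanning tree polytope and the relaxed marginal polytope. It follows that there is a unique coarsest lossless partition, which can have constant size even if the model has no nontrivial automorphism. Deciding whether the coarsest equitable partition is lossless turns out to be coNP-complete. For pairwise models we give two ways around this. The first is the two-dimensional Weisfeiler--Leman partition, which is always lossless for the local and cycle relaxations. The second is an adaptive algorithm that computes the optimized bound to any accuracy and never uses more cells than the coarsest lossless partition.
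\end{abstract}

\section{Introduction}

Lifted variational inference shrinks an optimization problem by assigning one variable to each group of pseudo-marginals that can be taken equal at the optimum. The coarser the grouping, the smaller the problem. Lifted belief propagation \cite{SD,KAN} uses equitable partitions, which color refinement finds in near-linear time \cite{BBG}. The framework of Bui, Huynh and Riedel \cite{BHR} uses the orbits of an automorphism group. It covers more relaxations, but orbits can be far finer than equitable cells.

The tree-reweighted (TRW) upper bound on the log-partition function \cite{WJW} involves two optimizations: an inner one over pseudo-marginals and an outer one over edge appearance probabilities. The main result of Bui, Huynh and Sontag \cite[Theorems 2 and 3]{BHS} is that both can be restricted to vectors that are constant on orbits. They asked whether equitable partitions could be used instead. They also gave an obstruction: a graph whose spanning tree polytope has no point that is constant on the equitable cells.

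The closest later work is that of Mladenov and Kersting \cite{MK}, who lift concave free energies whose counting numbers respect an equitable partition. This handles the inner optimization over the local polytope. Concavity alone, however, does not give an upper bound, let alone the best TRW bound. Mladenov, Globerson and Kersting \cite{MGK} lift tighter linear relaxations for MAP inference by the Weisfeiler--Leman algorithm. Color refinement has also been applied to linear, quadratic and differentiable convex programs \cite{GKMS,MKK,ZC}, where it gives sufficient conditions that depend on how the constraints are written down.

Our goal is to replace the orbit hypothesis of \cite{BHS} by a condition that is both necessary and sufficient. We obtain (1) a characterization of the lossless partitions for every convex relaxation between the marginal and local polytopes, (2) the existence of a unique coarsest lossless partition, and (3) a proof that it is coNP-complete to decide whether the coarsest equitable partition of a graph is lossless. The gain over orbits can be as large as possible. For a homogeneous binary model on a random regular graph, with the local relaxation, the lifted problem has five variables, while orbits give no reduction.

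We then show that the hardness does not stand in the way of inference. The two-dimensional Weisfeiler--Leman partition is computable in polynomial time, is at least as coarse as the orbit partition, and is lossless for the local and cycle relaxations. For a given parameter vector one can do better, by starting from color refinement and splitting cells only when the lifted solution fails a test on the ground model. We prove that every such split is also made by every lossless partition. The longer proofs are in the supplementary material at the end of the paper.

\section{Background}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, and let $\vec E$ be its set of arcs, two for each edge. We consider Markov random fields $\Pr(x;\theta)=\exp\{\ip{\Phi(x)}{\theta}-A(\theta)\}$ with $x\in\{0,\dots,q-1\}^V$ and $q\ge2$. The features are the indicators of all node and edge assignments, possibly together with higher-order indicator features. A model with no higher-order features is \emph{pairwise}. We write $\tau_v(s)$ and $\tau_{uv}(s,t)=\tau_{vu}(t,s)$ for the node and edge coordinates of a vector $\tau$ indexed by features.

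The marginal polytope $\M$ is the convex hull of the vectors $\Phi(x)$. The local polytope $\LOC$ consists of the vectors with entries in $[0,1]$ whose node and edge tables are consistent probability distributions. Throughout, $\OUT$ is a fixed closed convex set with $\M\subseteq\OUT\subseteq\LOC$.

Let $\T\subset\R^E$ be the convex hull of the indicator vectors $\one_T$ of spanning trees. With $H$ denoting entropy and $I$ mutual information, put
\[
H_\rho(\tau)=\sum_{v\in V}H(\tau_v)-\sum_{e\in E}\rho_eI(\tau_e),\qquad
F_\theta(\tau,\rho)=\ip{\theta}{\tau}+H_\rho(\tau).
\]
For a spanning tree $T$ and $\tau\in\LOC$, the number $H_{\one_T}(\tau)$ is the entropy of the distribution that factors over $T$ and has the marginals $\tau$ on $T$ \cite{WJ}. For $\rho\in\T$, the function $H_\rho$ is concave on $\LOC$, takes values in $[0,n\log q]$, and yields the TRW bounds \cite{WJW}
\begin{equation}\label{eq:trw}
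B(\theta,\rho)=\max_{\tau\in\OUT}F_\theta(\tau,\rho),\qquad
B(\theta)=\min_{\rho\in\T}B(\theta,\rho)\ \ge\ A(\theta).
\end{equation}
We call $\rho\in\T$ \emph{optimal} for $\theta$ if it attains this minimum.

We use standard facts about spanning trees \cite{Sch}. For $S\subseteq E$, let $r(S)$ be $n$ minus the number of components of $(V,S)$, and let $\rho(S)=\sum_{e\in S}\rho_e$. The function $r$ is submodular, and
\begin{gather}
\T=\{\rho\ge0:\ \rho(E)=n-1,\ \rho(S)\le r(S)\text{ for all }S\subseteq E\},\label{eq:edmonds}\\
\max_{\rho\in\T}\ip{c}{\rho}=\int_0^1r(\{e:c_e>t\})\,dt\qquad\text{for }c\in[0,1]^E.\label{eq:greedy}
\end{gather}
A spanning tree has maximum $c$-weight if and only if it contains a maximal forest of every set $\{e:c_e>t\}$, and if and only if no exchange of one edge increases its weight.

\section{Lifting by Averaging}

With no group available, we work directly with partitions. A \emph{partition} $\ph$ of the model consists of a partition of $V$, a partition of $\vec E$ in which the reversal of each cell is a cell, and a partition of the higher-order features. Two edges are in the same \emph{edge cell} if they have orientations in the same arc cell.

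A vector $\tau$ indexed by features is \emph{tied} if nodes in one cell have equal tables $\tau_v$, arcs in one cell have equal tables $\tau_{uv}$, and higher-order features in one cell have equal values. A vector indexed by nodes, arcs or edges is tied if it is constant on cells. In each of these spaces, $\Pi=\Pi_\ph$ denotes the orthogonal projection onto the tied vectors, that is, averaging over cells. As in \cite{BHS}, $\K_{[\ph]}$ is the set of tied vectors in $\K$. The parameter tying of the model is itself given by a partition $\Delta$. A vector that is tied for $\Delta$ is tied for every refinement of $\Delta$.

We call $\ph$ \emph{equitable} if, for each arc cell, the tail of a uniformly random arc in it is uniformly distributed on a single node cell. Every partition has a coarsest equitable refinement, which color refinement computes.

The first lemma tells us when averaging preserves a convex set.

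\begin{lem}\label{lem:stable}
Let $\K$ be nonempty, compact and convex. Then $\Pi\K\subseteq\K$ if and only if, for every tied $c$, the function $\ip{c}{\cdot}$ has a tied maximizer on $\K$. In that case its maximizer of least Euclidean norm is tied.
\end{lem}
\begin{proof}
For tied $c$ we have $\ip{c}{\Pi z}=\ip{c}{z}$. If $\Pi\K\subseteq\K$, then $\Pi$ maps maximizers to maximizers, and it strictly decreases the norm of any vector that is not tied. Conversely, suppose tied maximizers always exist. Then the compact convex sets $\K_{[\ph]}$ and $\Pi\K$ have the same support function on the tied subspace, so they are equal.
\end{proof}

The second lemma lifts the inner problem. It is a version of the result of \cite{MK}, and we prove it with the oriented trees of \cite{GJ}. It does not require $\rho\in\T$; concavity beyond $\T$ is studied in \cite{LW}.

\begin{lem}\label{lem:entropy}
Let $\ph$ be equitable and $\rho\in\Pi\T$. Then $\Pi\,\LOC\subseteq\LOC$, the function $H_\rho$ is concave on $\LOC$, and $H_\rho(\Pi\tau)\ge H_\rho(\tau)$ for all $\tau\in\LOC$. Moreover, for $S\subseteq E$, $\rho(S)$ is at most the number of nodes incident to $S$.
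\end{lem}
\begin{proof}
By equitability, the first marginal of the averaged table $(\Pi\tau)_{uv}$ is $(\Pi\tau)_u$. This holds for every arc, so $\Pi\,\LOC\subseteq\LOC$.

Write $\rho=\Pi\rho^0$, where $\rho^0$ is a mixture of spanning trees. Orient each tree towards a root, and let $y^0_{uv}$ be the probability of the arc $(u,v)$. Then $y^0_{uv}+y^0_{vu}=\rho^0_{uv}$ and $\sum_vy^0_{uv}\le1$. Put $y=\Pi y^0\ge0$, so that $y_{uv}+y_{vu}=\rho_{uv}$. By equitability, $\sum_vy_{uv}$ is the mean of $\sum_vy^0_{u'v}$ over the nodes $u'$ in the cell of $u$. Hence $z_u=1-\sum_vy_{uv}$ is nonnegative and tied. This gives the bound on $\rho(S)$. We also have
\[
H_\rho(\tau)=\sum_{u\in V}z_uH(\tau_u)+\sum_{(u,v)\in\vec E}y_{uv}\bigl(H(\tau_{uv})-H(\tau_v)\bigr).
\]
The bracket is a conditional entropy, and so is a concave function of $\tau_{uv}$. Thus $H_\rho$ is concave. Since $y$ and $z$ are tied, Jensen's inequality in each cell gives $H_\rho(\Pi\tau)\ge H_\rho(\tau)$.
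\end{proof}

Finally, if $\tau$ is tied then so is the vector $(I(\tau_e))_{e\in E}$. Therefore
\begin{equation}\label{eq:swap}
F_\theta(\tau,\rho)=F_\theta(\tau,\Pi\rho)\qquad\text{for all }\tau\in\LOC_{[\ph]}\text{ and }\rho\in\R^E.
\end{equation}

\section{Lossless Lifting of the Tree-Reweighted Problem}

\subsection{Characterization of Lossless Partitions}

We call $\ph$ \emph{lossless} if, for every tied $\theta$, there is an optimal $\rho$ for which $F_\theta(\cdot,\rho)$ has a tied maximizer on $\OUT$. This is a weak requirement: it asks only that the optimized bound have tied pseudo-marginals, and does not ask that $\rho$ be tied. Our main theorem shows that it already implies both of the conclusions proved for orbits in \cite{BHS}, and says exactly when it holds.

\begin{thm}\label{thm:main}
For any partition $\ph$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\ph$ is lossless.
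\item[(b)] For every $\rho\in\T$ there is $\hat\rho\in\T_{[\ph]}$ such that $B(\theta,\hat\rho)\le B(\theta,\rho)$ for all tied $\theta$. In addition,
\[
B(\theta,\rho)=\max_{\tau\in\OUT_{[\ph]}}F_\theta(\tau,\rho)\qquad\text{for all tied }\theta\text{ and all }\rho\in\T_{[\ph]}.
\]
\item[(c)] The following three conditions hold:
\[
\textup{(C1)}\ \ \ph\text{ is equitable},\qquad
\textup{(C2)}\ \ \Pi\T\subseteq\T,\qquad
\textup{(C3)}\ \ \Pi\,\OUT\subseteq\OUT.
\]
\end{enumerate}
When $\OUT=\LOC$, condition \textup{(C3)} follows from \textup{(C1)}.
\end{thm}
\begin{proof}
Assume (c). Let $\rho\in\T$ and put $\hat\rho=\Pi\rho$, which lies in $\T_{[\ph]}$ by (C2). Let $\theta$ be tied. Replacing $\tau$ by $\Pi\tau$ keeps it in $\OUT$ by (C3), preserves $\ip{\theta}{\tau}$, and does not decrease $H_{\hat\rho}$ by Lemma~\ref{lem:entropy}. With \eqref{eq:swap} we get
\[
B(\theta,\hat\rho)=\max_{\tau\in\OUT_{[\ph]}}F_\theta(\tau,\hat\rho)
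=\max_{\tau\in\OUT_{[\ph]}}F_\theta(\tau,\rho)\le B(\theta,\rho).
\]
This proves both parts of (b). Applying (b) to an optimal $\rho$ gives (a). The implication from (a) to (c) is proved in the supplementary material. The last assertion is part of Lemma~\ref{lem:entropy}.
\end{proof}

Suppose $\ph$ is the orbit partition of a group of automorphisms that preserves $\OUT$. Then $\ph$ is equitable and $\Pi$ is the average over the group, so (C2) and (C3) hold by convexity. Statement (b) then gives Theorems 2 and 3 of \cite{BHS}. The proof there averages $B(\theta,\cdot)$ over the images of $\rho$ under the group. Here \eqref{eq:swap} takes the place of that step.

The main work lies in showing that (C2) is necessary. We do this by solving the outer problem exactly for weakly coupled Potts models, and then making the couplings on different cells very unequal.

\subsection{The Smallest Lifted TRW Problem}

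The conditions in (c) are preserved when two partitions are merged. This leads to a canonical choice of partition.

\begin{thm}\label{thm:coarsest}
Every partition $\Delta$ has a unique lossless refinement $\ph^*$ such that every lossless refinement of $\Delta$ refines $\ph^*$.
\end{thm}
\begin{proof}
The partition into singletons is lossless. So it suffices to show that if $\ph$ and $\psi$ are lossless refinements of $\Delta$, then so is their finest common coarsening $\chi$. Clearly $\chi$ refines $\Delta$. A vector is tied for $\chi$ exactly when it is tied for both $\ph$ and $\psi$. By von Neumann's theorem on alternating projections, $\Pi_\chi=\lim_{k\to\infty}(\Pi_\ph\Pi_\psi)^k$. Since $\T$ and $\OUT$ are closed, $\chi$ satisfies (C2) and (C3). Define $D:\R^V\to\R^{\vec E}$ by $(Df)_{uv}=f_u$. Condition (C1) says precisely that $\Pi D=D\Pi$, and this identity also passes to products and limits.
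\end{proof}

For any lossless $\ph$ and tied $\theta$, the optimized bound is given by the lifted problem
\[
B(\theta)=\min_{\rho\in\T_{[\ph]}}\ \max_{\tau\in\OUT_{[\ph]}}\
\ip{\theta}{\tau}+\sum_{\mathbf v}|\mathbf v|\,H(\tau_{\mathbf v})-\sum_{\mathbf e}|\mathbf e|\,\rho_{\mathbf e}\,I(\tau_{\mathbf e}),
\]
where $\mathbf v$ and $\mathbf e$ range over node and edge cells. Among lossless refinements of $\Delta$, the choice $\ph=\ph^*$ gives the fewest variables.

\medskip\noindent\textbf{Example.}
Let $G$ be $d$-regular and $d$-edge-connected, and take a binary pairwise model with $\OUT=\LOC$. Let $\ph$ have one node cell and one arc cell. It is equitable, and $\Pi\T$ is the single point with $\rho_e=2(n-1)/(dn)$. At least $d$ edges leave any nonempty $U\subsetneq V$. So $U$ spans at most $d(|U|-1)/2$ edges, whose total weight is at most $|U|-1$. Applying this to the components of each $S$ in \eqref{eq:edmonds} gives (C2). Thus $\ph$ is lossless, uniform edge probabilities are optimal, and the lifted problem has two node variables and three edge variables.

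For fixed $d\ge3$, a random $d$-regular graph is $d$-edge-connected with probability tending to one \cite{Bol}. With probability tending to one, its nodes also have pairwise distinct distance sequences \cite{Bol82}. In that case all orbits are singletons, and the problem of \cite{BHS} keeps all $2n+2dn$ pseudo-marginals and all $dn/2$ edge probabilities.

\section{Lifted Spanning Tree Polytope}

From here on, models are pairwise. For the local relaxation, (C2) is all that separates lossless partitions from equitable ones. In this section we give it a combinatorial form, show that it is hard to test, and describe an efficiently computable partition that always satisfies it.

\subsection{Kruskal's Algorithm on Cells}

Call a multigraph \emph{uniformly dense} if some distribution on its maximal forests gives all edges the same probability (see \cite{CGHL} for the classical notion). A loop always has probability zero. For disjoint $C,S\subseteq E$, let $C/S$ be the multigraph with edge set $C$ whose nodes are the components of $(V,S)$.

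\begin{lem}\label{lem:kruskal}
Condition \textup{(C2)} holds if and only if $C/S$ is uniformly dense for every union $S$ of edge cells and every edge cell $C$ disjoint from $S$.
\end{lem}
\begin{proof}
Assume (C2), and let $c$ be $2$ on $S$, $1$ on $C$ and $0$ elsewhere. By Lemma~\ref{lem:stable}, some mixture of maximum spanning trees for $c$ is tied. Each of these trees meets $C$ in a maximal forest of $C/S$, so $C/S$ is uniformly dense.

Conversely, let $c$ be tied. List the edge cells as $C_1,\dots,C_k$ in order of nonincreasing weight, and put $S_i=C_1\cup\dots\cup C_i$. For each $i$, draw a maximal forest of $C_i/S_{i-1}$ with equal edge probabilities. The union of these forests is a maximum spanning tree, and its expected indicator vector is tied. Now apply Lemma~\ref{lem:stable}.
\end{proof}

The probability on $C_i$ in this proof is $(r(S_i)-r(S_{i-1}))/|C_i|$, which is the value computed by the lifted Kruskal algorithm of \cite{BHS}. So (C2) holds exactly when that formula returns a point of $\T$ for every ordering of the cells.

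\subsection{Hardness for Equitable Partitions}

Lemma~\ref{lem:kruskal} involves exponentially many sets $S$. Unless $\mathrm{P}=\mathrm{NP}$, no efficient test can replace it.

\begin{thm}\label{thm:hard}
Let $\OUT=\LOC$. Given a connected graph, it is coNP-complete to decide whether its coarsest equitable partition is lossless. In particular, computing $\ph^*$ is NP-hard.
\end{thm}
\begin{proof}
The reduction, from Hamiltonian path, is in the supplementary material.
\end{proof}

\subsection{Weisfeiler--Leman Partitions}

A \emph{coherent configuration} is a partition of $V\times V$ into classes with three properties. The diagonal is a union of classes. The transpose of a class is a class. For any classes $a,b$, the number of nodes $w$ with $(u,w)\in a$ and $(w,v)\in b$ depends only on the class of $(u,v)$.

Identify nodes with diagonal pairs. The two-dimensional Weisfeiler--Leman algorithm \cite{WL} computes, in polynomial time, the coarsest coherent configuration in which every cell of $\Delta$ is a union of classes. Let $\ph^{\mathrm{WL}}$ be its restriction to nodes and arcs. For binary models, let $\CYC$ be $\LOC$ tightened by all cycle inequalities \cite{SJ}.

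\begin{thm}\label{thm:wl}
The partition $\ph^{\mathrm{WL}}$ is lossless for $\OUT=\LOC$ and for $\OUT=\CYC$.
\end{thm}

The proof is in the supplementary material. It verifies (C2) through effective resistances, following the idea of Godsil's work on equiarboreal graphs \cite{God}. A related invariance of constrained spanning trees appears in \cite{Dor}. The verification of (C3) is in the spirit of \cite{MGK}.

The orbits on $V\times V$ of any automorphism group preserving $\Delta$ form a coherent configuration, so $\ph^{\mathrm{WL}}$ is at least as coarse as the orbit partition. For a homogeneous model on a strongly regular graph it has one node cell and one arc cell, whatever the automorphism group. It can still be much finer than $\ph^*$. It separates nodes with different distance sequences, and so gives no reduction on the random regular graphs above.

\section{Optimization via Adaptive Refinement}

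We now show how to match the size of $\ph^*$ without computing it. For an equitable $\ph$, lossless or not, and a tied $\theta$, consider the relaxed lifted problem
\begin{equation}\label{eq:relaxed}
L_\ph(\theta)=\min_{\rho\in\Pi\T}\ \max_{\tau\in\OUT_{[\ph]}}F_\theta(\tau,\rho).
\end{equation}
Both feasible sets are nonempty, since the marginals of the uniform distribution are tied. The objective is linear in $\rho$ and, by Lemma~\ref{lem:entropy}, concave in $\tau$. Linear optimization over $\Pi\T$ is a maximum spanning tree computation.

For the local relaxation, this problem is already accurate on graphs of large girth. The following bound is proved in the supplementary material.

\begin{thm}\label{thm:additive}
Let $\OUT=\LOC$, let $\ph$ be equitable and let $\theta$ be tied. If $G$ has at most $\nu$ node-disjoint cycles, then
$L_\ph(\theta)\le B(\theta)\le L_\ph(\theta)+\nu\log q$.
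\end{thm}

To remove the error, we refine $\ph$ whenever the solution $\rho$ of \eqref{eq:relaxed} is outside $\T$. Splitting along an arbitrary violated constraint could separate edges unnecessarily, so we use a canonical one. The minimizers of the submodular function $S\mapsto r(S)-\rho(S)$ are closed under intersection. Let $S_\rho$ be the smallest minimizer, which can be computed in polynomial time \cite{Sch}.

\begin{lem}\label{lem:split}
If a partition $\psi$ satisfies \textup{(C2)} and $\rho\in\R^E$ is tied for $\psi$, then $S_\rho$ is a union of edge cells of $\psi$.
\end{lem}
\begin{proof}
Let $f(S)=r(S)-\rho(S)$ and $c=\Pi_\psi\one_{S_\rho}$. By \eqref{eq:greedy}, the self-adjointness of $\Pi_\psi$ and (C2),
\[
\int_0^1f(\{e:c_e>t\})\,dt=\max_{\rho'\in\T}\ip{c}{\rho'-\rho}
=\max_{\rho'\in\T}\ip{\one_{S_\rho}}{\Pi_\psi\rho'-\rho}\le f(S_\rho).
\]
So $\{e:c_e>t\}$ minimizes $f$ for almost every $t\in(0,1)$. For $t$ close to $1$, this set is the union of the cells contained in $S_\rho$. By minimality it equals $S_\rho$.
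\end{proof}

We do not need to solve \eqref{eq:relaxed} exactly. An \emph{$\epsilon$-solution} consists of $\tau\in\OUT_{[\ph]}$, $\rho\in\Pi\T$ and a tied vector $g$ such that
\begin{gather}
F_\theta(\tau',\rho)\le\ip{g}{\tau'}\qquad\text{for all }\tau'\in\LOC_{[\ph]},\label{eq:cert1}\\
U:=\max_{\tau'\in\OUT_{[\ph]}}\ip{g}{\tau'}\ \le\ \min_{\rho'\in\Pi\T}F_\theta(\tau,\rho')+\epsilon.\label{eq:cert2}
\end{gather}
This is a duality gap criterion in the lifted variables. A tangent plane to the objective, as used by the Frank--Wolfe method, satisfies \eqref{eq:cert1}. We check in the supplementary material that $\epsilon$-solutions with rational $\rho$ and $g$ exist for every $\epsilon>0$.

\medskip\noindent\textbf{Adaptive lifted TRW.} The input is $\Delta$, a vector $\theta$ tied for $\Delta$, and $\epsilon>0$. Start with $\ph=\Delta$.
\begin{enumerate}
\item Replace $\ph$ by its coarsest equitable refinement.
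\item Find an $\epsilon$-solution $(\tau,\rho,g)$ of \eqref{eq:relaxed}.
\item If $S_\rho\ne\emptyset$, split the arc cells according to membership of their edges in $S_\rho$, and go to step 1.
\item Let $\sigma$ be the least-norm maximizer of $\ip{g}{\cdot}$ on $\OUT$. If $\sigma$ is not tied, split the node and arc cells according to the tables of $\sigma$, and go to step 1.
\item Return $\tau$, $\rho$ and $U$.
\end{enumerate}

\begin{thm}\label{thm:adaptive}
Every partition used by the algorithm is at least as coarse as $\ph^*$. If $\ph^*$ has $k$ node and arc cells in total, the algorithm stops after solving at most $k$ lifted problems. Its output satisfies $\rho\in\T$,
\[
A(\theta)\le B(\theta)\le B(\theta,\rho)\le U\le B(\theta)+\epsilon,
\qquad\text{and}\qquad F_\theta(\tau,\rho)\ge B(\theta,\rho)-\epsilon.
\]
\end{thm}
\begin{proof}
We show by induction that $\ph^*$ refines $\ph$. This holds at the start, and step 1 preserves it because $\ph^*$ is equitable. The vectors $\rho$ and $g$ are then tied for $\ph^*$. By Lemma~\ref{lem:split}, $S_\rho$ is a union of edge cells of $\ph^*$. By (C3) and Lemma~\ref{lem:stable}, $\sigma$ is tied for $\ph^*$. So neither step 3 nor step 4 splits a cell of $\ph^*$.

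Each return to step 1 increases the number of cells. This is clear for step 4. For step 3, write $\rho=\Pi\rho^0$ with $\rho^0\in\T$. If $S$ is a union of edge cells of $\ph$, then $\rho(S)=\rho^0(S)\le r(S)$. A nonempty $S_\rho$ has $\rho(S_\rho)>r(S_\rho)$, so it is not such a union. The bound of $k$ rounds follows.

At termination $S_\rho=\emptyset$, so $\rho\in\T$ by \eqref{eq:edmonds}. For any $\tau'\in\OUT$, Lemma~\ref{lem:entropy} and \eqref{eq:cert1} give
\[
F_\theta(\tau',\rho)\le F_\theta(\Pi\tau',\rho)\le\ip{g}{\Pi\tau'}=\ip{g}{\tau'}\le\ip{g}{\sigma}=U,
\]
where the last equality holds because $\sigma$ is tied. Hence $B(\theta,\rho)\le U$. By \eqref{eq:swap} and \eqref{eq:cert2}, we have $U\le F_\theta(\tau,\rho')+\epsilon$ for every $\rho'\in\T$. Taking $\rho'$ to be optimal, and then $\rho'=\rho$, gives the remaining inequalities.
\end{proof}

Outside step 2, a round takes time polynomial in the size of the model and of $\rho$ and $g$, for both $\LOC$ and $\CYC$. For $\LOC$, step 4 never splits a cell, by Lemmas~\ref{lem:stable} and~\ref{lem:entropy}, and can be omitted. For $\CYC$, it is one linear and one convex quadratic program over the compact description \eqref{eq:triangle} below.

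\medskip\noindent\textbf{Example.}
The obstruction in \cite{BHS} consists of two triangles joined by a path with three edges. Its coarsest equitable partition has edge cells of sizes $3$ and $6$, and each triangle contains a third of each cell. So every $\rho\in\Pi\T$ gives each triangle weight $7/3>2$, and $S_\rho$ is the union of the two triangles. One split, followed by color refinement, produces the orbit partition. The algorithm therefore stops in its second round.

\section{Discussion and Conclusion}

The TRW problem can be lifted without any automorphism. What is needed, and all that is needed, is an equitable partition whose averaging operator preserves the two feasible sets. This answers the question in \cite{BHS} about equitable partitions and identifies the coarsest partition for which their lifting theorems hold. That partition is NP-hard to find, but the adaptive algorithm never solves a larger problem than the one it defines.

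The optimality of $\ph^*$ refers to the partitions defined in Section 3, which do not identify different values of a variable, and to losslessness for all tied parameters. For a single $\theta$ a coarser partition may suffice, and the adaptive algorithm may stop at one. This is why Theorem~\ref{thm:adaptive} is consistent with Theorem~\ref{thm:hard}. When $\theta$ varies, as in learning, $\ph^{\mathrm{WL}}$ can be computed once and reused.

Our guarantees concern the size and number of the lifted problems, and we report no experiments. The refinement steps and spanning tree computations read the ground graph, whereas the renaming orbits used in \cite{BHS} can be obtained from a first-order model without grounding it. We leave open whether the additional compression can be obtained at the first-order level.

\section*{Supplementary Material}

We give the remaining implication of Theorem~\ref{thm:main}, the proofs of Theorems~\ref{thm:hard}, \ref{thm:wl} and~\ref{thm:additive}, and the existence of $\epsilon$-solutions.

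\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:main}, (a) implies (c).}

\begin{proof}
Assume that $\ph$ is lossless. We test each condition with a different family of parameters.

\medskip\noindent\emph{Condition (C3).}
Let $c$ be tied and $\lambda>0$. Losslessness at $\theta=\lambda c$ gives a tied maximizer $\tau^\lambda\in\OUT$ of $\lambda\ip{c}{\cdot}+H_\rho$, for some $\rho\in\T$. Since $0\le H_\rho\le n\log q$,
\[
\ip{c}{\tau^\lambda}\ge\max_{\tau\in\OUT}\ip{c}{\tau}-\frac{n\log q}{\lambda}.
\]
Any limit point as $\lambda\to\infty$ is a tied maximizer of $\ip{c}{\cdot}$. Lemma~\ref{lem:stable} gives (C3).

\medskip\noindent\emph{Condition (C1).}
Suppose that $\theta$ is tied and that $\ip{\theta}{\tau}=\sum_vh_v\tau_v(1)$ on $\LOC$, for some $h\in\R^V$. For all $\rho\in\T$ and $\tau\in\LOC$,
\[
F_\theta(\tau,\rho)\le\sum_v\bigl(h_v\tau_v(1)+H(\tau_v)\bigr)\le\sum_v\log(e^{h_v}+q-1).
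\]
A product distribution attains equality, and its marginals lie in $\M$. So every maximizer on $\OUT$ has $\tau_v(1)=e^{h_v}/(e^{h_v}+q-1)$. A tied vector in $\LOC$ has $\tau_u=\tau_{u'}$ whenever $u$ and $u'$ lie in one node cell, or are tails of arcs in one arc cell. By losslessness, $h_u=h_{u'}$ in both situations.

First let $h$ be the indicator of a node cell, realized by node parameters. This shows that the tails of each arc cell lie in a single node cell. Next, for an arc cell $a$, take
\[
\theta_{uv}(s,t)=\one[(u,v)\in a,\ s=1]+\one[(v,u)\in a,\ t=1],
\]
with all other coordinates zero. This vector is tied, and $h_u$ is the number of arcs of $a$ with tail $u$. That number is therefore constant on node cells, which proves (C1).

\medskip\noindent\emph{Condition (C2), step 1: a candidate for the optimal $\rho$.}
Let $w\in\R^E$ be positive and tied. Let $\rho^w$ minimize $\sum_e\rho_e^2/w_e$ over $\T$; this is Fujishige's lexicographically optimal base \cite{Fuj}. Write $\rho^w=\sum_{T\in\mathcal S}\alpha_T\one_T$ as a convex combination of spanning trees with all $\alpha_T>0$. By first-order optimality,
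\begin{equation}\label{eq:mst}
\text{every }T\in\mathcal S\text{ is a minimum spanning tree for the weights }\rho^w_e/w_e.
\end{equation}
The edges of these trees have positive weight. An edge with $\rho^w_e=0$ could be exchanged into one of them to make it lighter. Hence $\rho^w>0$.

For a small $\delta>0$, put $\beta_e=\delta w_e/\rho_e^w$. By \eqref{eq:mst}, every $T\in\mathcal S$ is a maximum spanning tree for $\beta$, and so also for any increasing function of $\beta$.

\medskip\noindent\emph{Step 2: $\rho^w$ is tied.}
For $m\in(0,1)^E$, define the tables
\[
\tau^m_v(s)=\frac1q,\qquad\tau^m_e(s,s)=\frac{m_e}{q},\qquad\tau^m_e(s,t)=\frac{1-m_e}{q(q-1)}\quad(s\ne t).
\]
If every $m_e$ is close enough to $1/q$, then
\[
P(x)=q^{-n}\Bigl(1+\sum_{uv\in E}\bigl(q^2\tau^m_{uv}(x_u,x_v)-1\bigr)\Bigr)
\]
is positive. Each term of the sum has mean zero in each of its two variables, so $P$ is a distribution with these marginals. For such $m$, we let $\tau^m\in\M$ denote the full mean vector of $P$. Put $m^*_e=e^{\beta_e}/(e^{\beta_e}+q-1)$. Choose $\delta$ so small that the construction applies in a neighborhood of $m^*$, and let $\tau^*=\tau^{m^*}$.

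Let $\theta_e(s,s)=\delta w_e$ for all $e$ and $s$, with all other coordinates zero. This vector is tied. Since $\rho^w_e\beta_e=\delta w_e$,
\[
F_\theta(\tau,\rho^w)=\sum_{T\in\mathcal S}\alpha_T\Bigl(\sum_{e\in T}\beta_e\sum_s\tau_e(s,s)+H_{\one_T}(\tau)\Bigr).
\]
The bracket is the exact variational objective of the Potts model on $T$ with couplings $\beta$. It is maximized on $\LOC$ precisely when the tables of $\tau$ on $T$ are the marginals of that model, which are the tables of $\tau^*$. Every edge lies in some $T\in\mathcal S$. Hence $\tau^*$ maximizes $F_\theta(\cdot,\rho^w)$ on $\OUT$, and every maximizer has the same edge tables as $\tau^*$.

A direct calculation gives
\[
\frac{d}{dm_e}I(\tau^m_e)=\log\frac{(q-1)m_e}{1-m_e}.
\]
This is positive for $m_e>1/q$ and equals $\beta_e$ at $m^*_e$. In particular, $I(\tau_e^*)$ is an increasing function of $\beta_e$. By step 1, $\rho^w$ maximizes $\sum_e\rho_eI(\tau_e^*)$ over $\T$. So for every $\rho\in\T$,
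\[
B(\theta,\rho)\ge F_\theta(\tau^*,\rho)\ge F_\theta(\tau^*,\rho^w)=B(\theta,\rho^w).
\]
If $\rho$ is optimal, equality holds throughout, and $m^*$ is a local maximum of $m\mapsto F_\theta(\tau^m,\rho)$. Differentiating gives $\delta w_e=\rho_e\beta_e$ for all $e$, that is, $\rho=\rho^w$.

Thus $\rho^w$ is the only optimal vector for $\theta$. By losslessness the edge tables of $\tau^*$ are tied. Therefore $\beta$ is tied, and so is $\rho^w$.

\medskip\noindent\emph{Step 3: passing to a limit.}
Let $c\in\R^E$ be tied, and apply steps 1 and 2 with $w_e=\exp(\lambda c_e)$. Suppose that $T\in\mathcal S$ is not a maximum spanning tree for $c$. Then there is a spanning tree $T-e+f$ with $c_f>c_e$. By \eqref{eq:mst}, $\rho^w_e/w_e\le\rho^w_f/w_f$, and so
\[
\alpha_T\le\rho^w_e\le\exp(-\lambda(c_f-c_e)).
\]
There are finitely many trees, so the total weight of such trees tends to zero as $\lambda\to\infty$. Any limit point of $\rho^w$ is therefore a tied maximizer of $\ip{c}{\cdot}$ on $\T$. Lemma~\ref{lem:stable} gives (C2).
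\end{proof}

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:hard}.}

The reduction combines two known devices: edge labels $\pm1$ that detect Hamiltonian paths (see \cite{KKY}), and linear congruential maps of full period \cite{HD}.

\begin{proof}
By Theorem~\ref{thm:main}, an equitable partition is lossless for $\LOC$ exactly when it satisfies (C2). A failure of (C2) is witnessed by a spanning tree $T$ and a set $S$ with $(\Pi\one_T)(S)>r(S)$. So the problem is in coNP.

For hardness, let $Q$ be a connected simple graph with $N\ge3$ nodes and two distinct marked nodes $u_0,u_1$. It is NP-complete to decide whether $Q$ has a Hamiltonian path from $u_0$ to $u_1$. Choose a prime $p$ with $2N<p<4N$, and let $\Omega=\mathbb Z/p^2\mathbb Z$.

\medskip\noindent\emph{Construction.}
We build a simple graph $K$ in which each arc $(u,v)$ carries a permutation $\gamma_{uv}$ of $\Omega$, called its \emph{gain}, with $\gamma_{vu}=\gamma_{uv}^{-1}$. The gain of a walk is the composition of the gains along it.
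\begin{itemize}
\item Replace each edge of $Q$ by two paths of length two. Put translations on their arcs so that, in a fixed direction, one path has gain $x\mapsto x+1$ and the other has gain $x\mapsto x-1$.
\item Add an edge $e_0=u_1u_0$ with $\gamma_{u_1u_0}(x)=(1+p)x-(N-1)$.
\item All nodes now have degree at least two. Attach polynomially many leaves, with identity gains, so that these nodes get pairwise distinct degrees.
\end{itemize}
Let $G$ have node set $V(K)\times\Omega$, with $(u,x)$ adjacent to $(v,\gamma_{uv}(x))$ for each arc $(u,v)$ of $K$. This is a simple graph of polynomial size. Let $\psi$ be the partition whose cells are the preimages of the nodes and arcs of $K$. It is equitable.

Degrees distinguish the cells of $\psi$ that do not consist of leaves. So the coarsest equitable partition $\ph$ of $G$ arises from $\psi$ by merging the leaf cells attached to the same cell, together with their arcs. Every point of $\T$ equals $1$ on pendant edges, so $\Pi_\ph$ and $\Pi_\psi$ agree on $\T$. It therefore suffices to decide (C2) for $\psi$.

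\medskip\noindent\emph{Gains of cycles.}
Call a permutation of $\Omega$ \emph{full} if it has a single orbit. Changing the starting node or direction of a cycle replaces its gain by a conjugate or an inverse, which does not affect orbit sizes.

A simple cycle of $K$ that avoids $e_0$ has gain $x\mapsto x+j$ with $|j|\le N<p$. This is either the identity or full. The value $j=2$ occurs and $K$ is connected, so $G$ is connected.

A simple cycle through $e_0$ consists of $e_0$ and a path from $u_0$ to $u_1$ that follows a simple path of $Q$. This path has gain $x\mapsto x+j$ with $|j|\le N-1$. The value $j=N-1$ occurs if and only if $Q$ has the required Hamiltonian path. The gain of the cycle is
\[
\gamma(x)=(1+p)x+b,\qquad b=(1+p)j-(N-1).
\]
If $j\ne N-1$, then $0<N-1-j<p$, so $p$ does not divide $b$. Since $(1+p)^i=1+ip$ in $\Omega$ and $p$ is odd,
\[
\gamma^p(x)=x+b\sum_{i=0}^{p-1}(1+ip)=x+pb.
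\]
Thus $\gamma^{p^2}$ is the identity and $\gamma^p$ has no fixed point, so $\gamma$ is full. If $j=N-1$, then $\gamma(x)=x+p(x+N-1)$, which fixes exactly $p$ of the $p^2$ points.

\medskip\noindent\emph{If the Hamiltonian path exists.}
Let $S$ be the preimage of a path with $j=N-1$, and let $C$ be the preimage of $e_0$. Apart from isolated nodes, $C/S$ is the multigraph on $\Omega$ with an edge from $x$ to $\gamma(x)$ for each $x$. It has both loops and non-loops, so it is not uniformly dense. By Lemma~\ref{lem:kruskal}, (C2) fails.

\medskip\noindent\emph{If it does not exist.}
Now the gain of every simple cycle is the identity or full. Let $K'$ be a connected subgraph of $K$, possibly a single node. If all its simple cycles have identity gain, its preimage consists of $p^2$ disjoint copies of $K'$. Otherwise its preimage is connected.

Let $S$ be the preimage of a set $\bar S\subseteq E(K)$, and let $C$ be the preimage of an edge $e\notin\bar S$. We again ignore isolated nodes. If the ends of $e$ lie in different components of $(V(K),\bar S)$, then $C/S$ is a matching, a star, or a bundle of parallel edges. If they lie in the same component, then $C/S$ consists only of loops or is one cycle of length $p^2$. In each case the uniform distribution on maximal forests gives all edges the same probability. By Lemma~\ref{lem:kruskal}, (C2) holds.

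\medskip
Hence $\ph$ is lossless if and only if $Q$ has no Hamiltonian path from $u_0$ to $u_1$. Finally, when $\Delta$ has one node cell and one arc cell, $\ph$ is lossless exactly when $\ph^*=\ph$. So computing $\ph^*$ is NP-hard.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:wl}.}

\begin{proof}
The matrices that are constant on the classes of the coherent configuration form an algebra $\mathcal A$. It is closed under transposition and contains the identity and the all-ones matrix $J$. We check the conditions of Theorem~\ref{thm:main}.

For (C1), let $X$ be the indicator matrix of an arc cell, and let $Y$ be the diagonal indicator matrix of a node cell. Since $YX\in\mathcal A$, it equals $0$ or $X$. So all tails of the arc cell lie in one node cell. The diagonal of $XX^\top\in\mathcal A$ lists the out-degrees, which are therefore constant on that cell.

For (C2), let $c\in\R^E$ be tied and put $w_e=\exp(\lambda c_e)$. By (C1), the Laplacian $\Lambda$ with edge weights $w$ lies in $\mathcal A$. Since $G$ is connected, $\Lambda+J$ is invertible. Its inverse $R$ is a polynomial in $\Lambda+J$, so $R\in\mathcal A$. Draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}w_e$. Kirchhoff's effective resistance formula gives
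\[
\Pr(uv\in T)=w_{uv}(R_{uu}+R_{vv}-2R_{uv}).
\]
These probabilities form a tied point of $\T$. As $\lambda\to\infty$, the distribution concentrates on the maximum spanning trees for $c$. The limit is a tied maximizer, and Lemma~\ref{lem:stable} gives (C2).

It remains to prove (C3) for $\CYC$. We use Barahona's compact description of the cycle inequalities \cite{Bar}. A vector $\tau\in\LOC$ lies in $\CYC$ if and only if the numbers $d_{uv}=\tau_{uv}(0,1)+\tau_{uv}(1,0)$, for $uv\in E$, extend to a symmetric matrix $d\in[0,1]^{V\times V}$ with zero diagonal such that
\begin{equation}\label{eq:triangle}
d_{uv}\le d_{uw}+d_{wv},\qquad d_{uv}+d_{uw}+d_{wv}\le2\qquad\text{for all }u,v,w\in V.
\end{equation}
Given $\tau\in\CYC$ and such a matrix $d$, average $d$ over each class to obtain $\hat d$. This matrix is symmetric, has zero diagonal, and extends the numbers associated with $\Pi\tau\in\LOC$.

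Fix $u,v,w$. Choose $(u',v',w')$ uniformly among the triples for which $(u',v')$, $(u',w')$ and $(w',v')$ lie in the classes of $(u,v)$, $(u,w)$ and $(w,v)$ respectively. By coherence, each of these three pairs is uniform on its class. Taking expectations in \eqref{eq:triangle} at $(u',v',w')$ gives the same inequalities for $\hat d$ at $(u,v,w)$. Hence $\Pi\tau\in\CYC$.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:additive}.}

\begin{proof}
For tied $\tau\in\LOC$ and $\rho\in\T$, equation \eqref{eq:swap} gives $F_\theta(\tau,\Pi\rho)\le B(\theta,\rho)$. This proves the lower bound.

For the upper bound, let $\rho\in\Pi\T$ attain the minimum in \eqref{eq:relaxed}. By Lemma~\ref{lem:entropy}, $F_\theta(\tau,\rho)\le L_\ph(\theta)$ for every $\tau\in\LOC$. Let $S\subseteq E$. A component of $(V,S)$ that is a tree has $\rho$-weight at most its rank, because $\rho\le1$. A component with a cycle has weight at most its rank plus one, by Lemma~\ref{lem:entropy}. There are at most $\nu$ components with a cycle, so $r(S)-\rho(S)\ge-\nu$.

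Fix $\tau\in\LOC$ and put $c_e=I(\tau_e)/\log q\in[0,1]$. By \eqref{eq:greedy}, $\max_{\rho'\in\T}\ip{c}{\rho'-\rho}\ge-\nu$. Consequently
\[
\min_{\rho'\in\T}F_\theta(\tau,\rho')\le F_\theta(\tau,\rho)+\nu\log q\le L_\ph(\theta)+\nu\log q.
\]
By the minimax theorem, the maximum of the left side over $\tau\in\LOC$ is $B(\theta)$.
\end{proof}

\bigskip\noindent\textbf{Existence of $\epsilon$-solutions.}

\begin{proof}
By Lemma~\ref{lem:entropy} and the minimax theorem, \eqref{eq:relaxed} has a saddle point $(\tau,\rho)$ with value $L=L_\ph(\theta)$. The closed convex set
\[
\{(\tau',t):\ \tau'\in\LOC_{[\ph]},\ t\le F_\theta(\tau',\rho)\}
\]
is disjoint from the compact convex set $\OUT_{[\ph]}\times\{L+\epsilon\}$, so a hyperplane strictly separates them. The first set contains $(\tau,L)$ and the second contains $(\tau,L+\epsilon)$. Hence the hyperplane is the graph of an affine function $\ell$ on the tied subspace, with $F_\theta(\cdot,\rho)<\ell$ on $\LOC_{[\ph]}$ and $\ell<L+\epsilon$ on $\OUT_{[\ph]}$.

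The identity $\sum_{v,s}\tau'_v(s)=n$ lets us absorb the constant term of $\ell$, so $\ell=\ip{g}{\cdot}$ on $\LOC_{[\ph]}$ for some tied $g$. Since $\min_{\rho'\in\Pi\T}F_\theta(\tau,\rho')=L$, both \eqref{eq:cert1} and \eqref{eq:cert2} hold strictly. By compactness they still hold when $g$ is replaced by a nearby rational tied vector and $\rho$ by a nearby rational point of $\Pi\T$.
\end{proof}

\end{document}
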